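\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\lmax}{\ell_{max}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Optimal Multi-Neuron Representations of Hierarchical Concepts\\ for Arbitrary Support Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many representative neurons per concept a layered Spiking Neural Network needs in order to recognize a concept hierarchy when each neuron survives independently with probability $p$. Lynch gave networks for this task when the non-firing and firing support thresholds $r_1$ and $r_2$ satisfy $r_1<pr_2$, with an error bound that grows exponentially with the depth of the hierarchy. We solve the problem for every $r_1\le r_2$ and every $p>0$, with a bounded number of incoming edges per neuron.

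For a $k$-ary hierarchy of depth $\lmax$ and error probability $\delta$, put $g=\lceil r_2k\rceil-\lceil r_1k\rceil+1$. The optimal number of representatives is $\Theta(\log(k/g)+\log(1/\delta))$ if $g\ge2$, whatever the depth, and $\Theta(\lmax\log k+\log(1/\delta))$ if $g=1$. This holds both for feed-forward networks and for networks with lateral edges. We also give a depth-independent error bound for Lynch's own feed-forward networks, and show that the restriction on $r_1$ is essentially unavoidable in her architectures.
\end{abstract}

\section{Introduction}

How much redundancy does a neural network need in order to recognize structured concepts from partial information, when some of its neurons have failed? We study this question for the concept hierarchies and layered Spiking Neural Networks of Lynch and Mallmann-Trenn~\cite{LM21,LM23}. Every concept above the lowest level has $k$ children. A concept must be recognized if, recursively, an $r_2$-fraction of its children are present, and must not be recognized if the same test fails for $r_1\le r_2$.

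Lynch~\cite{L24} added failures to this model. Each concept has $m$ representative neurons ($reps$), and each neuron survives independently with probability $p$. Her first main theorem \cite[Theorem 5.1]{L24} says that, if
\begin{equation}\label{eq:gap}
r_1\le r_2\,p(1-\zeta),
\end{equation}
then there is a feed-forward network in which the $reps$ of an unsupported concept never fire, while $mp(1-\zeta)$ $reps$ of a supported level $\ell$ concept fire except with probability
\begin{equation}\label{eq:old}
\frac{k^{\ell+1}-1}{k-1}\,\exp(-mp\zeta^2/2).
\end{equation}
Her other two main theorems treat networks in which a $rep$ may have as few as $akm$ incoming edges, without and with lateral edges. They need $r_1\le ar_2p(1-\zeta)$ and have larger error bounds. The later papers \cite{L24b,L24c} relate such networks to reliable single-neuron networks. They keep the same multiplicative loss in the threshold, and they assume that every concept retains enough $reps$. We know of no earlier work that improves on \eqref{eq:gap} or \eqref{eq:old}.

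Our main result, Theorem~\ref{thm:main}, improves these theorems in three ways at once.
\begin{enumerate}
\item Condition \eqref{eq:gap} is removed. Any $r_1\le r_2$ is allowed, including $r_1=r_2$, however small $p$ is.
\item The error bound does not depend on $\ell$, provided that $r_1$ and $r_2$ call for different numbers of children. For fixed $r_1<r_2$ it does not grow with $k$ either.
\item The number of incoming edges of a neuron drops from at least $akm$ to a constant that depends only on $p$ and $\zeta$.
\end{enumerate}
A lower bound for all networks in the model shows that the resulting number of $reps$ is optimal up to a constant factor, for every $k$, $\lmax$, $r_1$, $r_2$ and $\delta\le 1/2$ (Corollary~\ref{cor:opt}).

Our networks have the same layer width as those of \cite{L24}, weights in $\{0,1\}$, and one common firing threshold. They make use of \emph{helper} neurons, which are present in the model of \cite{L24} but idle in its constructions. Our network with lateral edges has one layer per level, and our feed-forward network has $O(\log k)$ layers per level. Theorem~\ref{thm:barrier} shows that some such change of architecture is necessary. For the unchanged feed-forward networks of \cite{L24}, Theorem~\ref{thm:direct} removes the dependence on $\ell$ under mild conditions.

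The construction draws on several known ideas. Replacing wires by bundles, and restoring the bundles so that errors do not accumulate with depth, is due to von Neumann~\cite{vN56}. Pippenger~\cite{P85} used expanding graphs for the restoration, and Assaf and Upfal~\cite{AU91} applied this method to sorting networks. Conjunctions of multi-neuron items go back to Valiant~\cite{V94}. We use the sorting networks of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS83}, and the idea of Munro and Paterson~\cite{MP80} of estimating ranks by repeatedly sorting and thinning. Protecting a whole sorting network by a union bound would need bundles that grow with $k$, and more neurons than a layer contains. We instead thin at a doubly exponential rate while the bundles double in size, and we allow some of the sorters to be lost. All errors are undercounts, which is why the non-firing guarantee holds with certainty.

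\paragraph{Roadmap:}
Sections~\ref{sec:concepts}--\ref{sec:problem} recall the models and the recognition problems. Section~\ref{sec:direct} is a warm-up that sharpens the analysis of the feed-forward networks of \cite{L24}. Section~\ref{sec:main} contains the new networks and the main result. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. The tail bounds we use are in Appendix~\ref{app}.

\section{Concept Model}\label{sec:concepts}

The definitions in this section and the next two are those of \cite{L24}, without the parts that concern learning.

\subsection{Concept hierarchies}

A \emph{concept hierarchy} $\mathcal C$ is a forest of $k$ complete $k$-ary trees of height $\lmax\ge1$, where $k\ge 2$. Its vertices are \emph{concepts}, and $C_\ell$ is the set of concepts of level (height) $\ell$. The leaves $C_0$ are drawn from a universe of $n$ level $0$ concepts, so
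\begin{equation}\label{eq:count}
|C_\ell|\le n/k^\ell .
\end{equation}
A concept counts as one of its own descendants.

\subsection{Support}

For $B\subseteq C_0$ and $r\in[0,1]$, the set $supp_r(B)$ contains the leaves in $B$ and, recursively, every concept that has at least $rk$ children in $supp_r(B)$.

We fix $0<r_1\le r_2\le1$.\footnote{When $r_1=0$ the non-firing requirement below is empty, so a network for any positive $r_1$ will do.} Define
\[
s_1=\lceil r_1k\rceil,\qquad s_2=\lceil r_2k\rceil,\qquad g=s_2-s_1+1,\qquad \gamma=g/k,\qquad
\Lambda_\ell=\begin{cases}k/g&\text{if }g\ge2,\\ k^\ell&\text{if }g=1.\end{cases}
\]
We always have $r_2-r_1<\gamma\le1$. If $(r_2-r_1)k\ge1$, then $g\ge2$ and $\Lambda_\ell<1/(r_2-r_1)$.

\section{Layered Network Model}\label{sec:networks}

\subsection{Network structure}

A network has layers $0,1,\dots,\ell'_{max}$, each of $nm$ neurons. Layer $0$ consists of disjoint sets $reps(c)$ of $m$ \emph{input neurons}, one set for each level $0$ concept $c$. In a \emph{feed-forward} network every edge leads from a layer to the next one. A network \emph{with lateral edges} also has edges between distinct neurons of the same layer, for layers $\ge1$. Weights lie in $[0,1]$. We treat edges of weight $0$ as absent, in particular when we speak of in-neighbors and in-degrees.

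\subsection{Network operation}

Before time $0$, every neuron, input or not, independently \emph{survives} with probability $p\in(0,1)$ and \emph{fails} with probability $q=1-p$. Failed neurons never fire. The network specifies which non-input neurons fire at time $0$ if they survive. A surviving non-input neuron fires at time $t+1$ exactly if its \emph{potential}, the total weight of the edges that reach it from neurons firing at time $t$, is at least the common threshold $\tau$.

\section{Problem Definitions}\label{sec:problem}

A set $B\subseteq C_0$ is \emph{presented} at time $t$ if the input neurons that fire at time $t$ are exactly the surviving $reps$ of members of $B$. Each concept $c$ of level $\ge1$ has a designated set $reps(c)$ of $m$ neurons.

For a feed-forward network, $B$ is presented at time $0$, and we say that a neuron \emph{responds} to $B$ if it fires at the time equal to its layer number. For a network with lateral edges, $B$ is presented at all times, and a neuron \emph{responds} to $B$ if it fires at all sufficiently large times.

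\begin{definition}[\textbf{Recognition}]\label{def:rec}
A network \emph{$(r_1,r_2)$-recognizes} $\mathcal C$, with parameters $\epsilon<1$ and $\delta_0,\dots,\delta_{\lmax}$, if the following hold for every $\ell$ and every $c\in C_\ell$.
\begin{enumerate}
\item \emph{Firing:} With probability at least $1-\delta_\ell$, for every $B$ with $c\in supp_{r_2}(B)$, at least $(1-\epsilon)m$ neurons of $reps(c)$ respond to $B$.
\item \emph{Non-firing:} For every set of failed neurons and every $B$ with $c\notin supp_{r_1}(B)$, no neuron of $reps(c)$ responds to $B$. In a network with lateral edges, none fires at any time.
\end{enumerate}
\end{definition}

As stipulated in \cite[Section 4]{L24}, the set $B$ may be chosen after the failures are known. In our upper bounds $\epsilon=1-p(1-\zeta)$ with $\zeta\in(0,1)$, again as in \cite{L24}. This covers every $\epsilon\in(q,1)$.

\section{Recognition in Direct Feed-Forward Networks}\label{sec:direct}

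The factor of order $k^\ell$ in \eqref{eq:old} comes from asking that every descendant of a concept keep enough $reps$. In this section we let a few children of each concept go wrong. Lemma~\ref{lem:tree} will be used again in Section~\ref{sec:main}.

\subsection{Parameters}

Let $a\in(0,1]$, and put
\[
\tau=ar_2kmp(1-\zeta),\qquad \beta=\Pr[\Bin(m,p)<mp(1-\zeta)],\qquad
f=m\left(\frac{e}{r_2}\exp\left(-\frac{amp\zeta^2}{8}\right)\right)^{s_2}.
\]
By the Chernoff bound, $\beta\le\exp(-mp\zeta^2/2)$.

\subsection{The representation of concept hierarchy $\mathcal C$}

In a \emph{direct} network, the level $\ell$ concepts have disjoint sets of $reps$ in layer $\ell$. For each $v\in reps(c)$ and each child $c'$ of $c$, at least $am$ neurons of $reps(c')$ have weight $1$ edges to $v$. There are no other edges. These are the networks of \cite[Section 6]{L24}, and $a=1$ gives the network of \cite[Section 5]{L24}.

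\subsection{The theorem for direct networks}

\begin{theorem}\label{thm:direct}
Assume that $r_1\le ar_2p(1-\zeta)$, $\zeta s_2\ge2$, and $f\le(\zeta r_2)^2/120$. Then every direct network $(r_1,r_2)$-recognizes $\mathcal C$ with $\delta_\ell=\beta+2f$ for all $\ell$.
\end{theorem}

Since failed $reps$ do not fire, every network has $\delta_\ell\ge\beta\ge q^m$. So if $as_2p\zeta^2>8\ln(1/q)$, the bound is optimal up to a factor $1+o(1)$ as $m\to\infty$. As an example, take $k=32$, $r_2=3/4$, $a=1$, $p=31/32$, $\zeta=1/4$ and $m=320$. Then \eqref{eq:old} exceeds $1$ from level $3$ on, whereas $\beta+2f<2\cdot10^{-9}$.

\subsection{Survival lemmas}

\begin{lemma}\label{lem:tree}
Suppose that the concepts own disjoint sets of neurons. For each concept $c$, let ``$c$ is \emph{defective}'' be an event of probability at most $\varphi$ that is determined by the failures of neurons owned by descendants of $c$. Fix an integer $h$ with $1\le h\le k$, and call a concept \emph{bad} if it is defective or has at least $h$ bad children.
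\begin{enumerate}
\item A level $\ell$ concept is bad with probability at most $2k^\ell\varphi$.
\item If $h\ge2$ and $\varphi\le(h/k)^2/30$, then every concept is bad with probability at most $2\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A bad level $\ell$ concept has a defective descendant, and it has at most $2k^\ell$ descendants. This gives Part 1.

Part 2 is clear at level $0$, and we use induction on the level. Distinct children of a concept have disjoint sets of descendants, so they are bad independently. Since $2ek\varphi/h\le1$ and $4e^2<30$, the probability that at least $h$ of them are bad is at most
\[
\binom kh(2\varphi)^h\le\left(\frac{2ek\varphi}{h}\right)^h\le\left(\frac{2ek\varphi}{h}\right)^2\le\varphi .
\]
Adding the probability of being defective gives $2\varphi$.
\end{proof}

For the rest of this section, let $h=\lfloor\zeta s_2/2\rfloor+1$ and $s=s_2-h+1\ge(1-\zeta/2)s_2$. Each concept owns its $reps$. No leaf is defective. Any other concept $c$ is defective if, for some $v\in reps(c)$ and some $s$ children of $c$, fewer than $\tau$ of the in-neighbors of $v$ among the $reps$ of these children survive.

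\begin{lemma}\label{lem:direct}
Every concept is defective with probability at most $f$.
\end{lemma}

\begin{proof}
Fix $v$ and the $s$ children, and put $\mu_0=s_2amp$. The number of surviving in-neighbors is binomial with mean $\mu\ge(1-\zeta/2)\mu_0$, and $\tau\le(1-\zeta)\mu_0$. Since $(\mu-\tau)^2/\mu$ increases with $\mu$ for $\mu>\tau$, it is at least $\zeta^2\mu_0/4$. By the Chernoff bound, fewer than $\tau$ survive with probability at most $\exp(-\zeta^2\mu_0/8)$. There are $m$ choices of $v$, and $\binom ks\le(ek/s)^s\le(ek/s_2)^{s_2}\le(e/r_2)^{s_2}$ choices of the children.
\end{proof}

\subsection{Proof of guaranteed firing}

We claim that, for every $B$, if $c\in C_\ell\cap supp_{r_2}(B)$ is not bad, then all its surviving $reps$ fire at time $\ell$. This is clear for $\ell=0$. For $\ell\ge1$, at least $s_2-(h-1)=s$ children of $c$ are supported and not bad. By induction their surviving $reps$ fire at time $\ell-1$. Since $c$ is not defective, every neuron of $reps(c)$ then has potential at least $\tau$.

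We have $2\le h\le k$ and $h/k\ge\zeta r_2/2$. So Lemmas~\ref{lem:tree} and~\ref{lem:direct} show that $c$ is bad with probability at most $2f$. Fewer than $mp(1-\zeta)$ of its $reps$ survive with probability $\beta$. This proves the firing part of Theorem~\ref{thm:direct}.

\subsection{Proof of guaranteed non-firing}

This part is as in \cite{L24}. A leaf outside $B$ has no firing $reps$. If $c\in C_\ell\setminus supp_{r_1}(B)$ with $\ell\ge1$, then by induction fewer than $r_1k$ children of $c$ have $reps$ that fire at time $\ell-1$. So each neuron of $reps(c)$ has potential less than $r_1km\le\tau$ at time $\ell$. This completes the proof of Theorem~\ref{thm:direct}.

\section{Recognition with Arbitrary Thresholds and Bounded Connectivity}\label{sec:main}

A neuron that adds up spikes cannot distinguish many children with some failed $reps$ from fewer children with no failed $reps$. This is the reason for \eqref{eq:gap}. We now give each concept a group of helpers that count children rather than spikes.

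\subsection{Parameters}

In this section all edges have weight $1$, and $\tau=2$. Constants hidden by $O(\cdot)$ are absolute. We use the following parameters.
\begin{itemize}
\item $\alpha=p^3/16$, $\sigma=p^3/32$, $\eta=p^3\zeta^2/12$, and $H=\lceil192/p^3\rceil$.
\item $w=\lfloor\rho m\rfloor$, where $\rho=\rho_0/H$ and $\rho_0\le1/2$ is an absolute positive constant, chosen in Lemma~\ref{lem:layout}.
\item $K$, the power of two with $k\le K<2k$, and $b$, the power of two with $16/\gamma\le b<32/\gamma$.
\item For $j\ge0$: $b_j=b^{2^j}$, $W_j=b_0b_1\cdots b_{j-1}$ (so $W_0=1$), and $K_j=K/W_j$.
\item $J$, the least $j$ with $K_j\le b_j^2$.
\end{itemize}
The numbers $K_0,\dots,K_J$ are powers of two and are at least $2$, and $b_j^2$ divides $K_j$ for $j<J$. We assume that $w\ge2/\alpha$. The other case is trivial and is treated at the end of Section~\ref{sec:nonfiring}.

\subsection{The representation of concept hierarchy $\mathcal C$}\label{sec:rep}

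We build gates from neurons, sorting blocks from gates, and a counter for each concept from sorting blocks. The wiring is fixed and does not depend on the failures. No non-input neuron fires at time $0$ unless we say so.

\paragraph{Wiring.}
We need two sparse patterns of edges. Both exist by standard counting arguments.

\begin{lemma}\label{lem:relay}
There is $d_0=d_0(p,\zeta)$ with the following property. For all finite sets $U,V$ with $2/\alpha\le|U|\le H|V|$, there is a set of edges from $U$ to $V$, called a \emph{relay}, such that:
\begin{enumerate}
\item Every element of $V$ has at most $d_0$ in-neighbors.
\item For every $S\subseteq U$ with $|S|\ge\alpha|U|$, at most $\eta|V|$ elements of $V$ have fewer than two in-neighbors in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each $v\in V$ draw $d_0$ independent uniform elements of $U$, and discard repetitions. A set $S$ as in Part 2 has at least two elements, so it splits into two parts, each of size at least $|S|/3$. The probability that $v$ misses one of the parts is at most $2e^{-\alpha d_0/3}$. Take a union bound over $S$ and over the subsets of $V$ of size more than $\eta|V|$. For large enough $d_0=d_0(\alpha,\eta,H)$, Part 2 fails with probability at most $2^{(H+1)|V|}(2e^{-\alpha d_0/3})^{\eta|V|}<1$.
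\end{proof}

\begin{lemma}\label{lem:pair}
Let $|U|=|U'|=M$ and $|Z|=HM$. We can give each $z\in Z$ one in-neighbor in $U$ and one in $U'$ so that the following holds. For all $S\subseteq U$ and $S'\subseteq U'$ of size at least $pM/2$, the set $Z(S,S')$ of elements whose in-neighbors lie in $S$ and $S'$ has size at least $p^2HM/8$.
\end{lemma}

\begin{proof}
Choose all in-neighbors independently and uniformly. Then $|Z(S,S')|$ is binomial with mean at least $p^2HM/4$. It is less than half its mean with probability at most $\exp(-p^2HM/32)\le e^{-6M}$, and there are at most $4^M$ pairs $(S,S')$.
\end{proof}

\paragraph{Gates.}
A \emph{bundle} is a set of at least $w$ neurons. A \emph{gate of size} $M\ge w$ reads one bundle or two disjoint bundles. It consists of a new \emph{middle set} $Z$, a new output bundle $V$ of $M$ neurons, and a relay from $Z$ to $V$. There are three kinds.
\begin{itemize}
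\item An OR gate has one or two inputs, of equal size at most $2M$. Here $|Z|=M$, and there is a relay from the union of the inputs to $Z$. With one input, we call it a COPY gate.
\item An AND gate has two inputs of size $M$. Here $|Z|=HM$, wired as in Lemma~\ref{lem:pair}.
\item A LATCH gate has one input of size $M$. Here $Z$ consists of $M$ disjoint triples, each containing all six of its internal edges. We take a relay from the input to the set of triples, and give every neuron of a triple the in-neighbors of that triple.
\end{itemize}

\paragraph{Sorting blocks.}
A \emph{block} has $N\ge2$ input bundles and $N$ output bundles, numbered $1,\dots,N$. All its gates have the same size. Output $i$ is meant to signal that at least $i$ inputs are present.

By \cite{AKS83}, for every $N\ge2$ there is a comparator network on $N$ wires that sorts every input into non-increasing order in $O(\log N)$ stages, each consisting of disjoint comparators. To obtain a \emph{parallel block}, replace each comparator by an OR gate (the maximum) and an AND gate (the minimum). Replace each wire that is idle in a stage by a COPY gate. Finally, add an initial stage of $N$ COPY gates, which adjusts the bundle size.

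A \emph{serial block} needs only $O(N)$ gates, and is used where space is short. It feeds its inputs one at a time into a unary counter. Its inputs $U_1,\dots,U_N$ and its gates have size $w$. It has its own \emph{pulse} bundle $P$ of $w$ neurons, which have no incoming edges and fire at time $0$ if they survive. Its gates are, for $1\le i\le N$,
\begin{gather*}
Q_i=\mathrm{AND}(P,U_i),\qquad R_i=\mathrm{OR}(Q_i,R'_{i+1}),\qquad R'_i=\mathrm{COPY}(R_i),\\
E_i=\mathrm{AND}(R_1,Y_{i-1}),\qquad Y_i=\mathrm{LATCH}(E_i),
\end{gather*}
except that $R_N=\mathrm{COPY}(Q_N)$ and $E_1=\mathrm{COPY}(R_1)$. Its outputs are $Y_1,\dots,Y_N$.

\paragraph{The counter of a concept.}
For every concept $c$, fix a bundle $port(c)\subseteq reps(c)$ of size $w$. The \emph{counter} of a concept $c$ of level $\ge1$ has rounds $0,\dots,J$. Round $j$ has $K_j$ input bundles and uses gates of size $2^jw$. Intuitively, one input of round $j$ stands for $W_j$ children.
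\begin{enumerate}
\item The inputs of round $0$ are the ports of the $k$ children of $c$, and $K-k$ fictitious bundles of size $w$ that never fire. Fictitious bundles and their edges are left out of the actual network.
\item For $j<J$, the inputs of round $j$ are divided into groups of $b_j^2$, and each group feeds one block. The outputs numbered $b_j,2b_j,\dots,b_j^2$ of all these blocks are the $K_{j+1}$ inputs of round $j+1$.
\item Round $J$ is a single block with $K_J$ inputs. Its output number $\lceil s_1/W_J\rceil$ passes through $J$ \emph{closing} COPY gates, of sizes $2^{J-1}w,\dots,2w,w$. Call the resulting bundle $X(c)$. It has size $w$.
\item The edges into $reps(c)$ are the union of a relay from $X(c)$ to $reps(c)$ and a relay from $X(c)$ to $port(c)$.
\end{enumerate}
The neurons of the blocks and closing gates are the \emph{helpers} of $c$. Each concept owns its $reps$ and its helpers, and different concepts own disjoint sets.

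In network $\mathcal N_{\rm ff}$ all blocks are parallel. Network $\mathcal N_{\rm lat}$ is the same, except that the round $0$ blocks of level $1$ concepts are serial. In both networks all in-degrees are at most $d=2d_0+2$.

\begin{lemma}\label{lem:layout}
If $\rho_0$ is small enough, then, with $nm$ neurons per layer:
\begin{enumerate}
\item $\mathcal N_{\rm ff}$ can be laid out as a feed-forward network with $\ell'_{max}=O(\lmax\log k)$.
\item $\mathcal N_{\rm lat}$ can be laid out as a network with lateral edges with $\ell'_{max}=\lmax$, in which the neurons owned by level $\ell$ concepts lie in layer $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $W_j\ge b^j$ and $b\ge16$. Neurons that are not needed get no edges.

For Part 1, give each stage of each round, and each closing gate, two consecutive layers: one for middle sets and one for outputs. Put the $reps$ in the layer after these. All concepts of one level use the same layers. A stage of round $j$ has $K_j$ gates of size $2^jw$, so it uses at most $H2^jwK_j\le2Hkw\le km$ neurons in a layer. The closing gates and the $reps$ also use at most $km$ neurons in a layer. By \eqref{eq:count}, a level $\ge1$ has at most $n/k$ concepts, so they fit. Since $W_JK_J=K$, the number of layers per level is $O(\sum_{j<J}\log b_j+\log K_J)=O(\log k)$.

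For Part 2, note that every edge either joins two neurons with the same owner, or leads from a port to a helper of the parent. So we only need to count neurons. A round $j\ge1$ has $O(K_j\log b_j)$ gates of $O(H2^jw)$ neurons each, for a total of $O(Hkw(4/b)^j\log b)$. The sum over $j\ge1$ is $O(Hkw)$, and the closing gates add $O(kw)$. Round $0$ uses $O(Hkw)$ neurons if it is serial, and $O(Hkw\log k)$ if it is parallel. We have $Hw\le\rho_0m$. So for small $\rho_0$, a level $1$ concept has at most $km/2$ helpers, and a concept of level $\ge2$ has at most $k^2m/2$. With its $m$ $reps$, a level $\ell$ concept owns at most $k^\ell m$ neurons, and \eqref{eq:count} finishes the proof.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
For all $p,\zeta\in(0,1)$ there are constants $A,\kappa>0$, depending only on $p$, and $d$, depending only on $p$ and $\zeta$, such that the following holds. For every concept hierarchy $\mathcal C$, every $m$, and all $0<r_1\le r_2\le1$, there are
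\begin{enumerate}
\item a feed-forward network with $\ell'_{max}=O(\lmax\log k)$, and
\item a network with lateral edges with $\ell'_{max}=\lmax$ and the $reps$ of level $\ell$ concepts in layer $\ell$,
\end{enumerate}
each of which $(r_1,r_2)$-recognizes $\mathcal C$ with $\epsilon=1-p(1-\zeta)$ and
\[
\delta_\ell=\exp(-mp\zeta^2/2)+A\,\Lambda_\ell\,e^{-\kappa m}.
\]
Both networks have $nm$ neurons per layer, weights in $\{0,1\}$, threshold $2$, and in-degrees at most $d$.
\end{theorem}

The firing guarantee is Theorem~\ref{thm:firing}, and the non-firing guarantee is Theorem~\ref{thm:nonfiring}.

We analyze both networks with $B$ presented at all times. This loses nothing for $\mathcal N_{\rm ff}$. There, once the failures are fixed, the state of a layer $i$ neuron at time $t\ge i$ is a fixed function of the states of the input neurons at time $t-i$. So a neuron responds to $B$ exactly if it fires at all large times under continuous presentation.

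\subsection{Survival lemmas}

A gate of size $M$ is \emph{intact} if at least $3pM/4$ neurons of its output survive and, in addition:
\begin{itemize}
\item for OR, at least $3pM/4$ neurons of $Z$ survive;
\item for AND, at least $\alpha|Z|$ neurons of $Z(S,S')$ survive, for every pair $(S,S')$ as in Lemma~\ref{lem:pair};
\item for LATCH, at least $3p^3M/4$ triples survive entirely.
\end{itemize}
A pulse bundle is intact if at least $pw/2$ of its neurons survive. A block is intact if all its gates are intact, and so is its pulse bundle if it has one. None of these events depends on $B$.

\begin{lemma}\label{lem:intact}
A gate or pulse bundle of size $M$ is intact with probability at least $1-2e^{-\sigma M}$.
\end{lemma}

\begin{proof}
For the AND condition, fix $(S,S')$. The number of survivors in $Z(S,S')$ has mean at least $p^3HM/8=2\alpha|Z|$. So it is less than $\alpha|Z|$ with probability at most $\exp(-p^3HM/64)\le e^{-3M}$. A union bound over the pairs gives $4^Me^{-3M}\le e^{-\sigma M}$.

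Each of the other conditions holds if a certain binomial variable, of mean at least $p^3M$, reaches $3/4$ of its mean. This fails with probability at most $e^{-p^3M/32}=e^{-\sigma M}$. Each gate has two conditions.
\end{proof}

Consider a concept $c$ of level $\ge1$. Let $F_j$ be the number of blocks in round $j$ of its counter that are not intact, and let
\[
\Delta=\sum_{j<J}b_j^2W_jF_j .
\]
In this section, $c$ is \emph{defective} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\Delta>g/4$;
\item[(ii)] the block of round $J$, or some closing gate, is not intact;
\item[(iii)] fewer than $3pw/4$ neurons of $port(c)$ survive.
\end{enumerate}
A leaf is defective if (iii) holds. We define \emph{bad} as in Lemma~\ref{lem:tree}, with $h=\lfloor g/2\rfloor+1$.

\begin{lemma}\label{lem:defect}
There is an absolute constant $A_1$ such that every concept is defective with probability at most $\varphi=A_1\gamma^{-4}e^{-\sigma w}$.
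\end{lemma}

\begin{proof}
Let $\theta=b^3e^{-\sigma w}\le32^3\gamma^{-3}e^{-\sigma w}$. If $\theta>1/2$, then $\varphi\ge1$ for large $A_1$. So assume $\theta\le1/2$, which gives $\sum_{j\ge0}\theta^{2^j}\le2\theta$.

A block of round $j\le J$ has at most $b_j^2$ inputs, and hence $O(b_j^3)$ gates. By Lemma~\ref{lem:intact}, it fails to be intact with probability $O(b_j^3e^{-\sigma2^jw})=O(\theta^{2^j})$. A round $j<J$ has $K/(b_j^2W_j)$ blocks, so $\mathbb E\Delta=O(K\theta)$. By Markov's inequality, (i) has probability $O(K\theta/g)=O(\theta/\gamma)$.

Event (ii) has probability at most $O(\theta^{2^J})+\sum_{j<J}2e^{-\sigma2^jw}=O(\theta)$. Event (iii) has probability at most $e^{-pw/32}\le\theta$. The total is $O(\theta/\gamma)$, as required.
\end{proof}

\begin{lemma}\label{lem:bad}
Let $\kappa=\sigma\rho/6$. For a large enough constant $A$, a concept of level $\ell\ge1$ is bad with probability at most $A\Lambda_\ell e^{-\kappa m}$.
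\end{lemma}

\begin{proof}
Call this probability $x$. Suppose first that $g\ge2$, so that $2\le h\le k$ and $h/k\ge\gamma/2$. If $\varphi\le\gamma^2/120$, then $x\le2\varphi$ by Part 2 of Lemma~\ref{lem:tree}. Otherwise $120\gamma^{-2}\varphi>1$. Either way, $x\le120\gamma^{-2}\varphi$. If instead $g=1$, then $\gamma=1/k$, and Part 1 of Lemma~\ref{lem:tree} gives $x\le2A_1k^{\ell+4}e^{-\sigma w}$.

In both cases $x\le120A_1\Lambda_\ell^6e^{-\sigma w}$. Now use $x\le x^{1/6}$ and $w\ge\rho m-1$.
\end{proof}

\begin{lemma}\label{lem:reps}
For every concept $c$, the probability that at most $mp(1-\zeta)+\eta m$ neurons of $reps(c)$ survive is at most $\exp(-mp\zeta^2/2)$.
\end{lemma}

\begin{proof}
Apply the Chernoff bound \eqref{eq:chernoff} with $z=\zeta-\eta/p\ge\zeta(1-\zeta/12)$. We have
\[
\frac{z^2}2+\frac{z^3}6\ge\frac{\zeta^2}2-\frac{\zeta^3}{12}+\left(\frac{11}{12}\right)^3\frac{\zeta^3}6\ge\frac{\zeta^2}2 .\qedhere
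\]
\end{proof}

\subsection{Behavior of gates and blocks}

The arguments from here on are deterministic. A bundle $U$ is \emph{off} at time $t$ if none of its neurons fires at time $t$. It is \emph{on throughout} a set $T$ of times if one fixed set of at least $p|U|/2$ of its neurons fires at every time in $T$. It is \emph{silent} if it is off at all times, and \emph{active} if it is on throughout $\{t,t+1,\dots\}$ for some $t$. A bundle may be neither silent nor active.

\begin{lemma}\label{lem:gate}
\begin{enumerate}
\item Whatever neurons fail, the output of a gate is off at times $0$ and $1$. It is off at time $t+2$ if all inputs are off at time $t$ (for OR), if some input is off at time $t$ (for AND), or if the input is off at all times up to $t$ (for LATCH).
\item Suppose that the gate is intact. Its output is on throughout $\{t+2:t\in T\}$ if some input is on throughout $T$ (for OR), or if both inputs are (for AND). If the input of a LATCH is on at time $t$, then its output is on throughout $\{t+2,t+3,\dots\}$.
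\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, neither $Z$ nor $V$ fires at time $0$, and all edges into $V$ come from $Z$. So it suffices to show that no neuron of $Z$ fires at time $t+1$. For OR its potential is $0$, and for AND it is at most $1$. For LATCH, induction on time shows that it is $0$ at all times $1,\dots,t+1$.

For Part 2, we first find a fixed set of at least $\alpha|Z|$ neurons of $Z$ that fires one step before each of the claimed times.

For OR, the firing set of the input makes up at least a fraction $p/4\ge\alpha$ of the union of the inputs. By Lemma~\ref{lem:relay}, at least $3pM/4-\eta M\ge\alpha M$ surviving neurons of $Z$ have two in-neighbors in it. For AND, take the survivors in $Z(S,S')$, where $S$ and $S'$ are the firing sets of the two inputs. For LATCH, at least $3p^3M/4-\eta M\ge\alpha M$ triples survive entirely and have two in-neighbors in the input that fire at time $t$. Each such triple fires at time $t+1$. Its internal edges then give each member potential at least $2$ at all later times.

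By Lemma~\ref{lem:relay}, at least $3pM/4-\eta M\ge pM/2$ surviving neurons of $V$ have two in-neighbors in the set we have found. They fire at all the claimed times.
\end{proof}

\begin{lemma}\label{lem:block}
Every block of $\mathcal N_{\rm ff}$ or $\mathcal N_{\rm lat}$, with $N$ inputs, has the following properties for $0\le y\le N$.
\begin{enumerate}
\item If at most $y$ inputs are not silent, then outputs $y+1,\dots,N$ are silent, whatever neurons fail.
\item If the block is intact and at least $y$ inputs are active, then outputs $1,\dots,y$ are active.
\end{enumerate}
\end{lemma}

\begin{proof}
Give input $i$ a bit $x_i$. For Part 1, let $x_i=0$ exactly if the input is silent. For Part 2, let $x_i=1$ exactly if it is active.

For a parallel block, evaluate the underlying Boolean circuit on $x$. By Lemma~\ref{lem:gate} and induction on the stages, a bundle with value $0$ is silent in Part 1, and a bundle with value $1$ is active in Part 2. The circuit sorts $x$, so both parts follow.

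The inputs of a serial block consist of input neurons or are fictitious, so their firing does not change with time. Give every bundle a Boolean value at every time, as follows. Input $U_i$ always has value $x_i$, and $P$ has value $1$ at time $0$ only. Gate outputs have value $0$ at times $0$ and $1$. At time $t+2$, an OR or AND gate takes the OR or AND of its input values at time $t$, and a LATCH takes the OR of its input values at all times up to $t$. By Lemma~\ref{lem:gate} and induction on time, value $0$ implies off in Part 1, and value $1$ implies on in Part 2.

We now compute the values. Let $j_1<\dots<j_u$ be the indices $j$ with $x_j=1$. Bundle $Q_j$ has value $x_j$ at time $2$ and value $0$ at all other times. By downward induction on $i$, bundle $R_i$ has value $1$ exactly at the times $4(j-i+1)$ with $j\ge i$ and $x_j=1$. In particular, $R_1$ has value $1$ exactly at times $4j_1,\dots,4j_u$. Now use upward induction on $i$. For $i\le u$, bundle $E_i$ first has value $1$ at time $4j_i+2$, and $Y_i$ has value $1$ exactly from time $4(j_i+1)$ on. For $i>u$, both always have value $0$.

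In Part 1 we have $u\le y$, so $Y_{y+1},\dots,Y_N$ are silent. In Part 2 we have $u\ge y$, so each of $E_1,\dots,E_y$ is on at some time. Then $Y_1,\dots,Y_y$ are active by Lemma~\ref{lem:gate}.
\end{proof}

\subsection{Proof of guaranteed firing}

\begin{theorem}\label{thm:firing}
In each of $\mathcal N_{\rm ff}$ and $\mathcal N_{\rm lat}$, the following holds for every $c\in C_\ell$. With probability at least $1-\exp(-mp\zeta^2/2)-A\Lambda_\ell e^{-\kappa m}$, for every $B$ with $c\in supp_{r_2}(B)$, at least $mp(1-\zeta)$ neurons of $reps(c)$ fire at all sufficiently large times.
\end{theorem}

The main step is the following claim, which holds for every set of failed neurons and every $B$.

\begin{claim}\label{claim}
If $c\in supp_{r_2}(B)$ is not bad, then $port(c)$ is active. If moreover $c$ is not a leaf, then $X(c)$ is active.
\end{claim}

\begin{proof}
We use induction on the level of $c$.

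\emph{Base:} A supported leaf is in $B$. Since it is not defective, at least $3pw/4$ neurons of its port fire at all times.

\emph{Inductive step:} Let $y_j$ be the number of active inputs of round $j$ in the counter of $c$. At least $s_2$ children of $c$ are supported, and at most $h-1=\lfloor g/2\rfloor$ are bad. By the inductive hypothesis,
\[
y_0\ge s_2-\lfloor g/2\rfloor\ge s_1-1+g/2 .
\]
Let $j<J$. By Lemma~\ref{lem:block}, an intact block of round $j$ with $y$ active inputs passes at least $\lfloor y/b_j\rfloor\ge y/b_j-1$ active bundles to the next round. A block that is not intact has at most $b_j^2$ active inputs. There are $K_j/b_j^2$ blocks, so $y_{j+1}\ge(y_j-b_j^2F_j)/b_j-K_j/b_j^2$. Multiplying by $W_{j+1}=b_jW_j$ gives
\[
W_{j+1}y_{j+1}\ge W_jy_j-b_j^2W_jF_j-K/b_j .
\]
We have $\sum_jK/b_j\le2K/b<g/4$. Also $\Delta\le g/4$, because $c$ is not defective. Summing over $j<J$, we get $W_Jy_J>y_0-g/2\ge s_1-1$. Since $W_Jy_J$ is an integer, it is at least $s_1$, and so $y_J\ge\lceil s_1/W_J\rceil$.

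The block of round $J$ and the closing gates are intact, so $X(c)$ is active by Lemmas~\ref{lem:block} and~\ref{lem:gate}. By Lemma~\ref{lem:relay}, at least $3pw/4-\eta w\ge pw/2$ surviving neurons of $port(c)$ have two in-neighbors in the permanently firing subset of $X(c)$. So $port(c)$ is active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:firing}]
For $\ell=0$, Lemma~\ref{lem:reps} suffices. Let $\ell\ge1$. By Lemmas~\ref{lem:bad} and~\ref{lem:reps}, with the stated probability $c$ is not bad and more than $mp(1-\zeta)+\eta m$ of its $reps$ survive. This event does not depend on $B$. When it occurs and $c\in supp_{r_2}(B)$, Claim~\ref{claim} shows that $X(c)$ is active. By Lemma~\ref{lem:relay}, all but at most $\eta m$ neurons of $reps(c)$ have two in-neighbors in the permanently firing subset of $X(c)$. At least $mp(1-\zeta)$ of these survive, and they fire at all large times.
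\end{proof}

\subsection{Proof of guaranteed non-firing}\label{sec:nonfiring}

\begin{theorem}\label{thm:nonfiring}
In each of $\mathcal N_{\rm ff}$ and $\mathcal N_{\rm lat}$, whatever neurons fail, if $c\notin supp_{r_1}(B)$ then no neuron of $reps(c)$ ever fires.
\end{theorem}

\begin{proof}
This is clear for leaves, and we use induction on the level. Now let $y_j$ be the number of inputs of round $j$ that are not silent. By the inductive hypothesis, $y_0\le s_1-1$. By Lemma~\ref{lem:block}, a block of round $j<J$ with $y$ such inputs passes on at most $\lfloor y/b_j\rfloor$ bundles that are not silent. So $y_{j+1}\le y_j/b_j$, and hence $y_J\le(s_1-1)/W_J<\lceil s_1/W_J\rceil$. By Lemmas~\ref{lem:block} and~\ref{lem:gate}, $X(c)$ is silent. All edges into $reps(c)$ come from $X(c)$, and no neuron of $reps(c)$ fires at time $0$.
\end{proof}

Theorems~\ref{thm:firing} and~\ref{thm:nonfiring} and Lemma~\ref{lem:layout} prove Theorem~\ref{thm:main} when $w\ge2/\alpha$. If $w<2/\alpha$, then $m$ is bounded in terms of $p$. We enlarge $A$ so that $\delta_\ell\ge1$ for all such $m$, and use a network with no edges and no initial firing. This completes the proof of Theorem~\ref{thm:main}.

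\paragraph{Note:}
The pulse bundles of $\mathcal N_{\rm lat}$ are the only non-input neurons that fire at time $0$. The model permits such firing \cite[Section 3.4]{L24}, but it can also be avoided by making all blocks parallel. Round $0$ then uses $O(Hkw\log b)$ neurons, so the same proof works with $\rho$, and hence $\kappa$, divided by $O(\log(2/\gamma))$. For fixed $r_1<r_2$ this is a constant factor.

\section{Lower Bounds}\label{sec:lower}

\subsection{The number of $reps$}

The next theorem allows any number of layers, any weights, and any initial firing.

\begin{theorem}\label{thm:lower}
Suppose that a network of either type $(r_1,r_2)$-recognizes $\mathcal C$ with $\delta_\ell\le\delta\le1/2$ for all $\ell$. Then
\[
m\ge\frac{\ln(\Lambda_{\lmax}/\delta)}{5\ln(1/q)} .
\]
\end{theorem}

\begin{proof}
Call a leaf \emph{dead} if all its $reps$ fail. Call any other concept dead if at least $g$ of its children are dead.

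For each dead $c$ we construct sets $B'_c\subseteq B_c$ of leaves below $c$ that differ only in dead leaves, and that satisfy $c\in supp_{r_2}(B_c)$ and $c\notin supp_{r_1}(B'_c)$. For a leaf, take $B_c=\{c\}$ and $B'_c=\emptyset$. Otherwise choose $g$ dead children $c_1,\dots,c_g$ and $s_1-1$ further children, which is possible because $g+s_1-1=s_2\le k$. Let $L$ be the set of all leaves below the further children, and put
\[
B_c=L\cup\bigcup_iB_{c_i},\qquad B'_c=L\cup\bigcup_iB'_{c_i}.
\]
All $s_2$ chosen children are in $supp_{r_2}(B_c)$. Only the $s_1-1$ further children are in $supp_{r_1}(B'_c)$. So the sets are as required.

Presenting $B_c$ and presenting $B'_c$ make the same input neurons fire, so they yield the same execution. By the non-firing requirement for $B'_c$, no $rep$ of $c$ responds to $B_c$. Hence every concept is dead with probability at most $\delta$. For a leaf this says that $q^m\le\delta\le1/2$.

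Write $\Lambda=\Lambda_{\lmax}$. We claim that $\Lambda q^m\le8$. If $g=1$, a top-level concept is dead with probability $1-(1-q^m)^\Lambda\ge1-e^{-\Lambda q^m}$, so $\Lambda q^m\le\ln2$. If $g\ge2$ and $\Lambda q^m>8$, then the number of dead children of a level $1$ concept is binomial with mean $kq^m>8g$. By the Chernoff bound with $z=1/2$, it is less than $g$ with probability at most $e^{-g}<1/2$, a contradiction.

Therefore $q^{5m}=q^m\cdot q^m\cdot q^{3m}\le(8/\Lambda)\cdot\delta\cdot(1/8)=\delta/\Lambda$.
\end{proof}

If the firing requirement is weakened so that $B$ is fixed before the failures, the same proof works inside a fixed $s_2$-ary subtree, with $B$ its set of leaves. It gives the same bound with $s_2$ in place of $k$ in the definition of $\Lambda_{\lmax}$.

\begin{corollary}\label{cor:opt}
Fix $p\in(0,1)$ and $\epsilon\in(q,1)$. For every $\mathcal C$, all $0<r_1\le r_2\le1$, and every $\delta\in(0,1/2]$, the least $m$ for which some network $(r_1,r_2)$-recognizes $\mathcal C$ with all $\delta_\ell\le\delta$ is
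\[
\Theta\left(\log\frac kg+\log\frac1\delta\right)\quad\text{if }g\ge2,
\qquad\qquad
\Theta\left(\lmax\log k+\log\frac1\delta\right)\quad\text{if }g=1 .
\]
The implied constants depend only on $p$ and $\epsilon$. This holds for feed-forward networks with any number of layers. It also holds for networks with lateral edges, whether or not we require $\ell'_{max}=\lmax$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:main} with $\zeta=1-(1-\epsilon)/p$ and
$m=\lceil\max\{2\ln(2/\delta)/(p\zeta^2),\ \ln(2A\Lambda_{\lmax}/\delta)/\kappa\}\rceil$.
\end{proof}

\subsection{Networks without helpers}

In all three architectures of \cite{L24}, the $reps$ of a level $1$ concept receive edges only from input neurons and from one another. We show that no choice of weights takes such a network substantially beyond \eqref{eq:gap} with a moderate number of $reps$.

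\begin{theorem}\label{thm:barrier}
Assume that $s_1-1>ps_2$, and let $\pi=\exp(-2(s_1-1-ps_2)^2/s_2)$. Suppose that a network $(r_1,r_2)$-recognizes $\mathcal C$. Suppose also that, for some $c\in C_1$, the set $reps(c)$ lies in layer $1$ and receives edges only from layer $0$ and from $reps(c)$. Then:
\begin{enumerate}
\item If the network is feed-forward, then $(1-\epsilon)(1-\delta_1)\le\pi$.
\item If it has lateral edges, then $m\ge(1-\delta_1)/\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s=s_1-1\ge1$. Fix a set $B$ of $s_2$ children of $c$, and fix $v\in reps(c)$. Let $u_1\ge\dots\ge u_{s_2}$ be the total weights of the edges to $v$ from the $reps$ of the individual members of $B$. Presenting only the first $s$ members, with no failures, must not make $v$ fire at time $1$. So $u_1+\dots+u_s<\tau$.

Let $\xi_i\in[0,1]$ be the fraction of the weight $u_i$ that comes from surviving neurons, with $\xi_i=0$ if $u_i=0$. The $\xi_i$ are independent and have means at most $p$. If $\sum_i\xi_i\le s$, then the potential that $v$ gets from layer $0$ when $B$ is presented is
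\[
\sum_iu_i\xi_i\le\sum_{i\le s}(u_i-u_s)+u_s\sum_i\xi_i\le u_1+\dots+u_s<\tau .
\]
By Hoeffding's inequality, this potential reaches $\tau$ with probability at most $\pi$.

In a feed-forward network, the expected number of $reps$ of $c$ that respond to $B$ is therefore at most $m\pi$. It is also at least $(1-\delta_1)(1-\epsilon)m$, which gives Part 1.

With lateral edges, no $rep$ of $c$ fires at time $0$, by the non-firing requirement for the empty set. So the first $rep$ to fire must get potential $\tau$ from layer $0$ alone. A union bound gives $1-\delta_1\le m\pi$.
\end{proof}

For fixed $r_1>pr_2$ we have $\pi=e^{-\Omega(k)}$. So for large $k$, such feed-forward networks fail for every $m$, and such networks with lateral edges need exponentially many $reps$. By contrast, Theorem~\ref{thm:main} needs only $O(\log(1/\delta))$ $reps$ for any fixed $r_1<r_2$ and large $k$.

\section{Conclusions}\label{sec:concl}

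\paragraph{Summary:}
Random initial failures place no restriction on the support thresholds that a layered network can enforce, even with $\{0,1\}$ weights and bounded in-degree. The number of $reps$ needed is $\Theta(\log(\Lambda_{\lmax}/\delta))$. It grows with the depth of the hierarchy exactly when $\lceil r_1k\rceil=\lceil r_2k\rceil$.

\paragraph{Discussion:}
We have not optimized the constants in Theorem~\ref{thm:main}, and they are poor. In particular, $\kappa$ is small and inherits the constant of \cite{AKS83}. When \eqref{eq:gap} holds and the parameters are moderate, direct networks give better numerical bounds, through Theorem~\ref{thm:direct} or through \eqref{eq:old}. Our counters also have much more structure than the representations of \cite{L24}, and we make no claim that they can be learned by Hebbian rules.

\paragraph{Future work:}
Corollary~\ref{cor:opt} leaves open the optimal dependence on $p$. It would also be interesting to know whether a local learning rule can produce a representation that works when $r_1>pr_2$, and whether the same number of $reps$ suffices when faulty neurons may fire spuriously.

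\appendix

\section{Chernoff and Hoeffding bounds}\label{app}

If $X$ is binomial with mean $\mu$ and $0<z<1$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\le(1-z)\mu]\le\exp\bigl(-\mu\,(z+(1-z)\ln(1-z))\bigr)\le\exp\left(-\mu\left(\frac{z^2}2+\frac{z^3}6\right)\right).
\end{equation}
The first inequality is in \cite[Chapter 4]{MU05}. The second follows from $z+(1-z)\ln(1-z)=\sum_{i\ge2}z^i/(i(i-1))$. The cubic term is needed only in Lemma~\ref{lem:reps}.

If $X$ is a sum of $N$ independent random variables with values in $[0,1]$, then $\Pr[X\ge\mathbb EX+t]\le\exp(-2t^2/N)$ for every $t\ge0$~\cite{H63}.

\end{document}
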